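\documentclass{aastex63}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\nx}{N_{\rm I}}
\newcommand{\nt}{N_{\rm T}}
\newcommand{\nw}{N_{\rm W}}
\newcommand{\cA}{\mathcal A}
\newcommand{\MDL}{\mathrm{MDL}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{Minimum description length segmentation of Poisson image series:
an approximation scheme and a threshold for tractability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A time series of photon-count images can be divided into time intervals and connected spatial regions by minimizing a description length. The criterion charges for boundary length, and it charges $\log\nx$ for each region, where $\nx$ is the number of pixels. So far it has been minimized by heuristics with no guarantee. We show that exact minimization is NP-hard, and we give a deterministic approximation scheme for square images with a fixed number of energy bands. For each fixed $\ve>0$ its running time is polynomial in the numbers of voxels and photons, and its output is within a factor $1+\ve$ of the minimum. The numbers of change points and regions, and the shapes of the regions, are unrestricted. The scheme meets a stronger guarantee: it loses to any competing model by at most $\ve$ times the sum of that model's penalty and a logarithmic residual term along its boundaries. For this stronger guarantee, and assuming the Gap Exponential Time Hypothesis, we prove two limits. The exponent $O(\ve^{-1}\log\ve^{-1})$ of the running time is optimal up to its logarithmic factor. If the charge per region is multiplied by a factor tending to infinity, however slowly, polynomial time becomes impossible for every constant $\ve$. In this sense, the charge per region that coding theory prescribes is the largest that computation can afford.
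\end{abstract}

\section{Introduction}\label{s:intro}

A stellar flare or a brightening coronal loop appears in high-energy data as a change in photon counts over part of a detector. Before a spectrum can be fitted to such an event, one has to decide when it happened and which pixels belong to it. \citet{xu2021} made both decisions at once with the minimum description length (MDL) principle. They studied the consistency of the global minimizer of their criterion. They regarded the computation of that minimizer as out of reach, and used seeded region growing \citep{adams1994}, greedy merging and backward elimination instead. Their simulations show that the optimizer matters, since too few seeds lead to false change points. Our goal is to determine how well the criterion can be minimized.

The temporal part of the problem is well understood. If the best fit on every time interval is known, dynamic programming finds the best change points exactly \citep{jackson2005}. This is the basis of Bayesian Blocks \citep{scargle2013}. The difficulty therefore lies in fitting a single image.

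Earlier work on images falls into two groups. The first uses criteria that charge for each connected region as well as for boundary length. Following the MDL approach of \citet{leclerc1989}, such criteria were developed by \citet{kanungo1994}, \citet{zhu1996} and \citet{lee2000}, who optimized them by merging or by moving boundaries. \citet{aue2011} proved consistency of the exact minimizer. We know of no approximation guarantee for a criterion of this kind. Related problems with connectivity constraints are NP-hard \citep{vicente2008,demaine2021}.

The second group has guarantees but no charge per region. For the Potts model, which charges only for boundary length, graph cuts and linear programming give a factor of two \citep{boykov2001,kleinberg2002}. \citet{fan2018} derived optimal statistical risk bounds for the graph cut method. \citet{delong2012} allow a charge for each label in use, regardless of how many separate regions carry it. \citet{fox2015} give an approximation scheme for a maximization problem on planar graphs, with an error proportional to the total score of the image.

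Here we treat the full criterion of \citet{xu2021}. For square images with a fixed number of bands, Theorem~\ref{thm:scheme} gives a polynomial-time approximation scheme. Its error is measured against the complexity of the competing model, so the noise in the interiors of regions does not enter it. Theorem~\ref{thm:hard} shows that exact minimization is NP-hard. It also shows, under a standard complexity hypothesis, that our guarantee cannot be met in polynomial time once the charge per region grows faster than $\log\nx$.

The algorithm borrows the shifted quadtree of \citet{arora1998}; see also \citet{mitchell1999}. Its treatment of closely spaced crossings is related to the patching of \citet{kisfaludi2021}, and its use of noncrossing partitions follows \citet{dorn2010}. The new difficulty is that every cut through a region may create another region, which has to be paid for, while every uncut region carries an intensity, which has to be remembered. The lower bound lays out a gap problem in a grid, in the spirit of \citet{marx2007}. There the new difficulty is that a segmentation may choose its intensities freely.

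\section{Methodology}

We first state the model and the criterion (Section~\ref{s:model}), and then the sense in which a fit is nearly optimal (Section~\ref{s:accuracy}). The algorithm is described in Section~\ref{s:alg}. The main symbols are collected in Table~\ref{tab:notation}. Logarithms are natural unless a base is shown.

\begin{deluxetable}{cl}
\tablecaption{Notation\label{tab:notation}}
\tablehead{\colhead{Symbol} & \colhead{Meaning}}
\startdata
$\nx,\ \nt,\ \nw$ & numbers of pixels, time bins and energy bands\\
$y_{i,t,w}$ & count in pixel $i$, time bin $t$ and band $w$\\
$M$ & size of the data: $\nx\nt$ plus the total number of photons\\
$K,\ \tau_k$ & number and locations of the change points\\
$a_h^{(k)},\ b_h^{(k)}$ & area and perimeter of region $h$ in interval $k$\\
$\rho$ & charge per region; MDL prescribes $\rho=\log\nx$\\
$\beta$ & charge per unit of boundary length, $\beta=\log3$\\
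$S(\cA)$ & scale against which the optimization error is measured\\
\enddata
\end{deluxetable}

\subsection{Modeling a Poisson Image Series}\label{s:model}

\subsubsection{Data and Models}

The data are nonnegative integer counts $y_{i,t,w}$ on a square array of $\nx\ge4$ pixels. Time bin $t$ has duration $\Delta T_t>0$. Two pixels are adjacent if they share a side, and a \emph{region} is a connected set of pixels. Regions may have holes.

A \emph{model} $\cA$ consists of change points $0=\tau_0<\dots<\tau_{K+1}=\nt$, a partition of the image into $m^{(k)}$ regions for each interval $(\tau_{k-1},\tau_k]$, and a nonnegative rate for each region and band. Write $\lambda_{i,t,w}$ for the resulting rate of a voxel. The area $a_h^{(k)}$ of a region is its number of pixels. Its perimeter $b_h^{(k)}$ is the number of pixel sides that it shares with other regions.

\subsubsection{The MDL Criterion}

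Let $D(y,\nu)=y\log(y/\nu)-y+\nu$, with the usual conventions at zero. Define
\begin{align}
\pen(\cA)&=K\log\nt+\sum_{k=1}^{K+1}\sum_{h=1}^{m^{(k)}}
\Big[\rho+\frac{\beta}{2}b_h^{(k)}+\frac{\nw}{2}\log\big((\tau_k-\tau_{k-1})a_h^{(k)}\big)\Big],\\
\MDL(\cA)&=\sum_{i,t,w}D(y_{i,t,w},\lambda_{i,t,w}\Delta T_t)+\pen(\cA).\label{eq:mdl}
\end{align}
With $\rho=\log\nx$ and maximum likelihood rates, (\ref{eq:mdl}) is the criterion of \citet{xu2021}, up to an additive term that depends only on the data. We keep $\rho$ as a parameter in order to study its effect.

\subsection{Measuring the Accuracy of a Fit}\label{s:accuracy}

A guarantee of the form $(1+\ve)\min\MDL$ says little about a large, noisy image. The first sum in (\ref{eq:mdl}) is then mostly noise, and a fit could miss a bright source without changing the total by one percent. We therefore use a finer scale.

For interval $k$ of a model, let $Y^{(k)}_{i,w}$ and $\nu^{(k)}_{i,w}$ be the sums of $y_{i,t,w}$ and of $\lambda_{i,t,w}\Delta T_t$ over the interval. Let $\partial_k$ be the set of pixels adjacent to a pixel of another region. Put
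\begin{equation}\label{eq:S}
\xi_i^{(k)}=\log\Big[1+\min_j\sum_w\Big(\sqrt{Y^{(k)}_{j,w}}-\sqrt{\nu^{(k)}_{i,w}}\Big)^2\Big],
\qquad
S(\cA)=\pen(\cA)+\sum_k\sum_{i\in\partial_k}\xi_i^{(k)},
\end{equation}
where $j$ ranges over the pixels of the $3\times3$ block centered at $i$. We call $\hat\cA$ \emph{$\ve$-optimal} if
\begin{equation}\label{eq:opt}
\MDL(\hat\cA)\le\MDL(\cA)+\ve S(\cA)\qquad\text{for every model }\cA.
\end{equation}
Only boundary pixels contribute residuals to $S$, and they do so logarithmically.

\subsection{Minimization with a Guarantee}\label{s:alg}

\subsubsection{A Dynamic Programming Algorithm}

The algorithm has three steps.
\begin{enumerate}
\item For every time interval, add up its images.
\item For every placement of a quadtree over the summed image, assemble a segmentation from the pixels upward. For each square, record which regions cross its sides, how they are connected inside it, and what their intensities are. Allow only records with short binary descriptions. Keep the best result over all placements.
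\item Choose the change points by a shortest path computation over the intervals.
\end{enumerate}
The admissible records are specified in Appendix~\ref{app:A}, which proves the following results.

\begin{theorem}\label{thm:scheme}
Fix $\nw$ and $0<\ve\le1/2$. For every series of square images and every $\rho\ge\log\nx$, a deterministic algorithm finds an $\ve$-optimal model in time
\[
C_\ve\,(Me^{\rho})^{C\ve^{-1}\log(1/\ve)} .
\]
Here $C$ depends only on $\nw$, and $C_\ve$ only on $\nw$ and $\ve$. In particular, the time is polynomial in $M$ whenever $\rho=O(\log\nx)$.
\end{theorem}

\begin{corollary}\label{cor}
Let $\rho=\log\nx$. The model $\hat\cA$ of Theorem~\ref{thm:scheme} has the following properties, with $C$ depending only on $\nw$.
\begin{enumerate}
\item[(a)] $\MDL(\hat\cA)\le(1+\ve)\min_\cA\MDL(\cA)$.
\item[(b)] For a global minimizer $\cA^*$, $\MDL(\hat\cA)-\MDL(\cA^*)\le C\ve(\log\log M)\,\pen(\cA^*)$.
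\item[(c)] If the counts are independent Poisson variables generated by a model $\cA^o$, then
\[
E\big[\MDL(\hat\cA)-\MDL(\cA^o)\big]_+\le C\ve\,\pen(\cA^o).
\]
\end{enumerate}
\end{corollary}

\subsubsection{Practical Considerations}

{\em Initialization:} The algorithm needs no seeds and no initial change points.

{\em Counts per bin:} The guarantee holds for all data, including images with mostly empty pixels. It concerns optimization. Whether the criterion itself detects a given faint source is a separate question.

{\em Computation time:} The exponent is large, and we have not implemented the algorithm. The next section shows that a large exponent is the price of the guarantee.

\section{Limits of Computation}

Consider Boolean formulas with $n$ clauses, at most three literals per clause, and at most $d$ occurrences of each variable. The \emph{gap problem} is to distinguish satisfiable formulas from those in which every assignment violates at least $\eta n$ clauses. We use three standard statements. In each, $d$ and $\eta>0$ are suitable constants, and the bound on occurrences comes from the linear-size reduction of \citet{papadimitriou1991}.
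\begin{itemize}
\item The gap problem is NP-hard \citep{almss1998}.
\item The Exponential Time Hypothesis (ETH) implies that satisfiability of $n$ clauses of three literals cannot be decided in time $2^{o(n)}$ \citep{impagliazzo2001}. This problem reduces in polynomial time to the gap problem with $n(\log n)^{O(1)}$ clauses \citep{dinur2007}.
\item The Gap Exponential Time Hypothesis (Gap-ETH) asserts that, for some $c_0>0$, the gap problem cannot be solved in time $O(2^{c_0n})$ \citep{dinur2016,manurangsi2017}.
\end{itemize}
All algorithms below are deterministic.

\begin{theorem}\label{thm:hard}
The following statements hold already for one image in one band.
\begin{enumerate}
\item[(a)] For $\rho=\log\nx$, minimizing (\ref{eq:mdl}) is NP-hard.
\item[(b)] Assume Gap-ETH and let $\rho=\log\nx$. There is $c>0$ such that, for every sufficiently small $\ve>0$, no algorithm finds $\ve$-optimal models in time $O(M^{c/\ve})$.
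\item[(c)] Let $\rho=\rho(\nx)\le\nx$ be computable in time polynomial in $\nx$, and let $\ve>0$ be any constant. If Gap-ETH holds and $\rho/\log\nx\to\infty$, no algorithm finds $\ve$-optimal models in time polynomial in $M$. For fixed $\delta>0$, the same conclusion follows from ETH if $\rho\ge(\log\nx)^{1+\delta}$, and from ${\rm P}\ne{\rm NP}$ if $\rho\ge\nx^\delta$.
\end{enumerate}
\end{theorem}

Parts (b) and (c) concern the guarantee (\ref{eq:opt}). They therefore also apply to the stricter guarantee with $\pen$ in place of $S$. We do not claim them for the weaker guarantee of Corollary~\ref{cor}(a).

The two theorems meet at the same length scale. Boundaries of total length $P$ cross a randomly placed grid of mesh $\ell$ about $P/\ell$ times. Cutting the regions at these crossings costs about $\rho P/\ell$, which is affordable once $\ell$ reaches $\rho/\ve$. A window of that side has to be solved essentially exactly, in time exponential in its side. This is polynomial when $\rho=O(\log\nx)$. Appendix~\ref{app:B} shows that such a window can hold a gap problem with a number of clauses proportional to $\rho/\ve$.

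\section{Summary}

We have shown that the MDL criterion for square Poisson images in a fixed number of bands is hard to minimize exactly, but admits a polynomial-time approximation scheme. Under Gap-ETH, the exponent of the scheme is nearly optimal for the guarantee (\ref{eq:opt}), and $\log\nx$ is the largest order of the charge per region for which that guarantee is attainable in polynomial time.

Two questions remain open. We do not know whether the residual term in (\ref{eq:S}) can be removed for all data while keeping polynomial time. Also, our hard images are highly artificial, and much faster algorithms may exist for data drawn from well-separated sources.

\appendix

\section{Accuracy and Running Time}\label{app:A}

In this appendix $C$ denotes constants that depend only on $\nw$. We prove (\ref{eq:opt}) with $C\ve$ in place of $\ve$, which suffices after rescaling $\ve$. Logarithms are evaluated accurately enough that the total numerical error is at most $\ve$. Since $S\ge1$, this error can be absorbed.

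\subsection{Reduction to One Image}

Fix a time interval $I$ with total exposure $T_I$. For one pixel and band with rate $\lambda$, put $Y=\sum_{t\in I}y_t$ and $\nu=\lambda T_I$. Then
\begin{equation}\label{eq:split}
\sum_{t\in I}D(y_t,\lambda\Delta T_t)=\sum_{t\in I}D(y_t,Y\Delta T_t/T_I)+D(Y,\nu).
\end{equation}
We call $\nu$ an intensity. A \emph{link} is a pair of adjacent pixels, and it is \emph{cut} if its pixels lie in different regions. For a segmentation $\cA$ with $m$ regions, $P$ cut links and intensities $\nu$, set
\[
F(\cA)=\sum_{i,w}D(Y_{i,w},\nu_{i,w})+\rho_1m+\beta P+\frac{\nw}{2}\sum_h\log a_h,
\qquad
S_1(\cA)=\rho_1m+\beta P+\sum_{i\in\partial}\xi_i,
\]
where $\rho_1=\rho+(\nw/2)\log|I|$ and $|I|$ is the number of bins in $I$. By (\ref{eq:split}), the interval contributes $F$ plus a known constant to (\ref{eq:mdl}). It contributes at least $S_1$ to $S$.

It is enough to find, for each of the $O(\nt^2)$ intervals, a segmentation $\hat\cA_I$ with
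\begin{equation}\label{eq:goal}
F(\hat\cA_I)\le F(\cA)+C\ve S_1(\cA)\qquad\text{for every }\cA.
\end{equation}
Indeed, a shortest path computation finds the best model composed of these segmentations. Given any competitor, the composed model with the same change points satisfies the required bound by summing (\ref{eq:goal}).

If $\nx$ is below a constant depending on $\ve$ and $\nw$, we minimize $F$ by exhaustive search. From now on $\nx$, and hence $\rho_1$, is as large as needed. In particular $\ve\rho_1\ge1$. We may also assume that no intensity of the competitor exceeds the largest $Y_{i,w}$, because lowering it to that value increases neither $F$ nor $S_1$.

A \emph{configuration} declares every link open or closed and gives an intensity vector to each component of the open links. If it has $m'$ components and $P'$ closed links, its cost is
\[
G=\sum_{i,w}D(Y_{i,w},\nu_{i,w})+(1+\ve)(\rho_1m'+\beta P')+\frac{\nw}{2}\log\nx .
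\]
A segmentation is a configuration in which exactly the cut links are closed.

\begin{lemma}\label{lem:area}
Every segmentation satisfies $F\le G\le F+2\ve S_1$. The components of any configuration form a segmentation whose value of $F$ is at most the cost $G$ of the configuration.
\end{lemma}

\begin{proof}
A region of area $a\le\nx/2$ has perimeter $b\ge\sqrt a$. If it contains no full row and no full column, each row and column that it meets contributes to $b$, which gives the bound. If it contains both a full row and a full column, apply the same argument to its complement. In the remaining case every column, or every row, contributes to $b$.

All regions other than a largest one have area at most $\nx/2$. Also $\nw\log b\le\ve\beta b/2+\ve\rho_1$ for all $b\ge1$ once $\rho_1$ is large. Since $\sum_hb_h=2P$,
\[
\frac{\nw}{2}\sum_h\log a_h\le\frac{\nw}{2}\log\nx+\ve(\rho_1m+\beta P),
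\]
so $F\le G$. The largest region has area at least $\nx/m$, so $\sum_h\log a_h\ge\log\nx-m$. This gives the upper bound on $G$ when $\nw/2\le\ve\rho_1$. For the last statement, open all links inside each component. This does not increase $G$.
\end{proof}

\subsection{Dynamic Programming}

Let $H$ be the least power of two with $H\ge\sqrt{\nx}$. Place the image in $[0,2H]^2$, with its lower left corner at a \emph{shift} in $\{0,\dots,H-1\}^2$. Divide $[0,2H]^2$ recursively into four squares, down to single pixels. A square of side $\ell$ is divided by two \emph{segments} of length $\ell$.

Let $2^{v(x)}$ be the largest power of two dividing $x$. The segments on the grid line with coordinate $x$ have length $2^{v(x)+1}$. Hence, for a uniformly random shift and a fixed interior grid line of the image,
\begin{equation}\label{eq:shift}
\Pr(\text{the segments on the line have length greater than }t)\le2/t .
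\end{equation}

The \emph{state} of a configuration at a square $Q$ consists of the open links leaving $Q$, their intensities, and their partition according to connectivity inside $Q$.

\begin{lemma}\label{lem:dp}
Suppose each square has a list of at most $\mathcal Z$ allowed states. Among configurations whose states are all allowed, one that minimizes $G$ can be found in time $\mathcal Z^4M^{C}$.
\end{lemma}

\begin{proof}
For each square and allowed state, store the least total cost of its pixels, its internal closed links, and its components that have no open link leaving it. For a single pixel, the intensity is fixed by its open links, or is set to its counts if there are none. For a larger square, try all quadruples of states of its children that agree on shared links. A quadruple determines the state of the parent, the closed links between the children, and the number of components completed at this step. The usual minimization and backtracking give the result.
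\end{proof}

\subsection{Simplifying a Segmentation}

Fix a competitor $\cA$. A \emph{run} is a maximal sequence of consecutive links crossing one grid line, all of whose pixels lie in a single region. Runs do not depend on the shift, and every uncut link lies in exactly one run. A run is \emph{full} if it spans the image.

A run $J$ that is not full has a pixel of $\partial$ in one of its two end links. Choose such a pixel $i$ and write $\xi(J)=\xi_i$. A pixel is chosen for at most four runs, and $|\partial|\le2P$. Summing over the runs that are not full, we get
\begin{equation}\label{eq:runs}
\sum_J\big(1+\xi(J)\big)\le8S_1(\cA).
\end{equation}

Let $\ell_0$ be the power of two in $[\rho_1/\ve,2\rho_1/\ve)$. Starting from $\cA$, we close all the links of a run $J$ if it is not full and is contained in a segment whose length $\ell$ satisfies
\begin{equation}\label{eq:rule}
\ell>\max\Big\{\frac{|J|}{\ve},\ \frac{\ell_0}{1+\xi(J)}\Big\}.
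\end{equation}
Every pixel keeps its intensity. A \emph{port} of a square $Q$ is a nonempty intersection of an unclosed run with one side of $Q$.

\begin{lemma}\label{lem:close}
The pixels of a port that lie inside $Q$ are connected inside $Q$, and those outside $Q$ are connected outside $Q$. For some shift, the new configuration satisfies
\[
\rho_1m'+\beta P'\le\rho_1m+\beta P+72\ve S_1(\cA).
\]
\end{lemma}

\begin{proof}
Take two consecutive links of a run on a vertical line; the horizontal case is symmetric. Their four pixels lie in one region and surround a point $(x,y)$. The other two links of this block are consecutive links of one run on the horizontal line through $(x,y)$. That run can be closed only if $(x,y)$ is interior to a horizontal segment, that is, if $v(x)\le v(y)$. An interior point of a vertical side of a square has $v(x)>v(y)$. This proves the first statement.

If two closed runs cross, then $v(x)=v(y)$ at the crossing, which is therefore the midpoint of both segments. A closed run is thus crossed by at most one other, and its pixels lie in at most four components of the new configuration. Reopening the closed runs one by one shows that each accounts for at most three extra components.

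By (\ref{eq:shift}) and (\ref{eq:rule}), a run $J$ is closed with probability at most $2\min\{\ve/|J|,(1+\xi(J))/\ell_0\}$. Closing it adds at most $\beta|J|+3\rho_1$. Its expected contribution is therefore at most $2\beta\ve+6\ve(1+\xi(J))\le9\ve(1+\xi(J))$. Now apply (\ref{eq:runs}).
\end{proof}

Fix such a shift. For a component of area $a$, let its \emph{precision} $p$ be the least nonnegative integer with $a4^{-p}\le\ve\rho_1$. Then $2^p\le2\sqrt{\nx}$.

\begin{lemma}\label{lem:round}
The square roots of the intensities of a component can each be moved by at most one, to multiples of $2^{-p}$, while increasing $G$ by at most $2\nw\ve\rho_1$.
\end{lemma}

\begin{proof}
Consider one band. Let $u^2$ be the intensity and $\bar u^2$ the mean count of the component. Up to a constant, the cost is $aD(\bar u^2,u^2)$, which decreases for $u<\bar u$ and increases for $u>\bar u$. Round $u$ down if the result is at least $\bar u$, and up otherwise. Either the cost does not increase, or the new value $u'$ lies in $[\bar u,\bar u+2^{-p}]$. For $u\ge\bar u$, the derivative of $D(\bar u^2,u^2)$ is $2(u^2-\bar u^2)/u\le4(u-\bar u)$. In the second case the increase is therefore at most $2a(u'-\bar u)^2\le2\ve\rho_1$.
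\end{proof}

Call the rounded configuration $\cA'$. Lemmas~\ref{lem:area}, \ref{lem:close} and~\ref{lem:round} give
\begin{equation}\label{eq:Aprime}
G(\cA')\le F(\cA)+C\ve S_1(\cA).
\end{equation}

\begin{lemma}\label{lem:code}
The state of $\cA'$ at any square can be recovered from a string of at most
\[
L_0=C\big(\ve^{-1}\log M+\ell_0\log(1/\ve)\big)
\]
bits. The decoding rule takes polynomial time and uses only the data, the square, $\rho_1$ and $\ve$.
\end{lemma}

\begin{proof}
Call a port \emph{ordinary} if it is an entire run $J$, not full, with $1+\xi(J)\le\ell_0/\ell$. Here $\ell$ is the length of the segment containing that side of the square. Every other port is a run truncated by an end of the side, a full run, or, by (\ref{eq:rule}), a run of length at least $\ve\ell$. A square therefore has at most $q=4/\ve+8$ ports that are not ordinary. A segment holds at most $\ell$ runs, so
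\begin{equation}\label{eq:ordinary}
\sum_{J\text{ ordinary}}\big(1+\xi(J)\big)\le4\ell_0 .
\end{equation}

{\em Positions.} If $Q$ has side at least $\ell_0$, the segments containing its sides are longer than $\ell_0$, and it has no ordinary port. We list the ends of its ports in $Cq\log M$ bits. If $Q$ is smaller, we use two bits for each link leaving it, which say whether the link is closed, begins a port or continues one.

{\em Connections.} By Lemma~\ref{lem:close}, connectivity inside $Q$ defines a partition of the ports, and so does connectivity outside $Q$. Disjoint paths in the plane cannot cross, so both partitions are noncrossing in the cyclic order around $Q$. There are at most $4^r$ noncrossing partitions of $r$ items. We record both in $C(q+\ell_0)$ bits. Together they determine which ports belong to the same component of $\cA'$. It remains to give one intensity vector for each such component.

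{\em Intensities written in full.} Any rounded intensity vector can be written in $C\log M$ bits. We do this for the components that have a port that is not ordinary. If $Q$ has side less than $\ell_0$, let $Q^*$ be its ancestor of side $\ell_0$, or the root if there is none. We also write in full the intensities of the components that leave $Q^*$. Since $Q^*$ has at most $q$ ports, at most $2q$ vectors are written in full. One bit per component marks them.

{\em The remaining intensities.} Each remaining component lies in $Q^*$ and has an ordinary port $J$. Put $k=\lceil\xi(J)\rceil$. By (\ref{eq:S}) and Lemma~\ref{lem:round}, there is a pixel $j$ such that, in every band, the square root of the component's intensity is within $e^{k/2}+1$ of $\sqrt{Y_{j,w}}$. This pixel is one of at most 36 around the ends of $J$. We record $j$, write $k$ and the precision $p$ in unary, and give the required multiple of $2^{-p}$ in each band. This takes $C(1+k+p)$ bits.

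By (\ref{eq:ordinary}), there are at most $4\ell_0$ such components and $\sum(1+k)\le8\ell_0$. Their areas $a$ add up to at most $\ell_0^2$. Concavity of the logarithm gives
\[
\sum p\le\sum\Big[1+\log\Big(1+\frac{a}{\ve\rho_1}\Big)\Big]
\le4\ell_0+4\ell_0\log\Big(1+\frac{\ell_0}{4\ve\rho_1}\Big)\le C\ell_0\log(1/\ve).
\]
Adding the four contributions proves the lemma.
\end{proof}

We can now prove the main result.

\begin{proof}[Proof of Theorem~\ref{thm:scheme}]
For each shift and each square, allow all valid states obtained by decoding strings of at most $L_0$ bits. Apply Lemma~\ref{lem:dp}, keep the best configuration over the $O(\nx)$ shifts, and return its components. By Lemma~\ref{lem:code}, the search includes $\cA'$ for every competitor $\cA$. Lemma~\ref{lem:area} and (\ref{eq:Aprime}) then give (\ref{eq:goal}). Since $\ell_0\le C(\rho+\log M)/\ve$, the time $2^{4(L_0+1)}M^C$ is within the stated bound.
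\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We have $(\sqrt Y-\sqrt\nu)^2\le D(Y,\nu)$. Taking $j=i$ in (\ref{eq:S}) and using (\ref{eq:split}) gives $S\le\MDL$, which proves (a).

For (b), make a pixel $i$ into its own region in one interval of $\cA^*$, with intensities equal to its counts. This adds at most four regions and four cut links, at a cost of at most $C\log M$. Minimality gives $\sum_wD(Y_{i,w},\nu_{i,w})\le C\log M$, so $\xi_i\le C\log\log M$. There are at most $2\,\pen(\cA^*)$ boundary pixels in all intervals together, and (b) follows.

For (c), a Poisson variable with mean $\nu>0$ satisfies $E(\sqrt Y-\sqrt\nu)^2\le E(Y-\nu)^2/\nu=1$. Thus $E\xi_i\le\log(1+\nw)$ and $ES(\cA^o)\le C\,\pen(\cA^o)$.
\end{proof}

\section{Hardness}\label{app:B}

In this appendix $\nt=\nw=1$ and $\Delta T_1=1$. The positive constants $c$ and $C$ depend at most on $d$ and $\eta$. We turn an instance $\Phi$ of the gap problem, with $n$ clauses, into an image.

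\subsection{A Planar Formula}

We use the crossover of \citet{lichtenstein1982}. This is a fixed formula with at most three literals per clause and a planar incidence graph. It has variables $x,y,x',y'$ on the outer face, in this cyclic order. An assignment to them extends to a satisfying assignment exactly when $x=x'$ and $y=y'$.

\begin{lemma}\label{lem:planar}
In polynomial time one can construct a formula $\Psi$, and a drawing of it in a grid of side $Cn$, with the following properties.
\begin{enumerate}
\item Each clause has at most three literals. Each variable occurs once with one sign and twice with the other.
\item Each variable and each clause is drawn as a \emph{bar} of three horizontally consecutive nodes. Each occurrence is a lattice path, called a \emph{wire}, that leaves its two bars vertically. Bars and wires are disjoint except at these ends, and different wires end at different nodes.
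\item At a variable, the wire of the single sign leaves the left node downward. The other two leave the middle node downward and the right node upward.
\item If $\Phi$ is satisfiable, so is $\Psi$. An assignment violating $r$ clauses of $\Psi$ gives one violating at most $Cr$ clauses of $\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put the variables of $\Phi$ along one side of a square and its clauses along an adjacent side. Give each occurrence its own row and column, and draw it as an L-shaped path. Insert a crossover at each crossing. Join successive copies of a variable along a path by two clauses expressing their equality. Then replace each variable by one copy per occurrence, joined in a cycle of implications that follows the order of the occurrences in the plane. This preserves planarity and gives property~1.

The resulting graph has degree at most three. It is assembled, in an array of side $O(n)$, from finitely many types of plane pieces of bounded size. Each type can be drawn on a sufficiently fine grid of fixed size. Wires can be led around a bar so that they leave it as prescribed. Both cyclic orders are available at a variable, because its two wires of equal sign are interchangeable.

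A satisfying assignment of $\Phi$ clearly extends to $\Psi$. Conversely, read each variable of $\Phi$ from a fixed copy in its original cycle. A clause of $\Phi$ can then fail only if $\Psi$ has a violation at that clause, along one of its paths, or in the cycle of one of its variables. Each violation affects a bounded number of clauses of $\Phi$.
\end{proof}

\subsection{The Image}

Let $L\ge100$ be a constant, fixed below. Scale the drawing so that its nodes are $L$ pixels apart. We first describe a black and white picture, whose colors we call \emph{neutral}. Coordinates are (column, row), and rows are counted upward from the relevant row of nodes.

Along each row of nodes, rows $0$ to $3$ form a black stripe. The stripes extend $2L$ pixels beyond the drawing on both sides, and a black column joins their left ends. All other pixels are white, and the black comb does not touch the edge of the image. Any square image with $\nx\ge Cn^2$ pixels can hold this picture.

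Next we insert rectangular \emph{islands}, each of the color opposite to its surroundings. The \emph{ring} of an island is the set of pixels at $\ell_\infty$ distance one from it. Certain short arcs of the ring are its \emph{bridges}. There are three kinds of islands, shown in Figure~\ref{fig:gadgets}.
\begin{itemize}
\item A vertical edge of the drawing in column $x$ gives a black island in that column, in rows $5$ to $L-2$ above its lower node. Its two bridges are the single pixels $(x,4)$ and $(x,L-1)$.
\item A clause bar, or a maximal horizontal part of the interior of a wire, gives a white island in rows $1$ and $2$, from the column of its first node to that of its last. This includes a single node through which a wire passes vertically. A vertical edge leaving in column $x$ gives a bridge $(x,3)$ if it goes up and $(x,0)$ if it goes down.
\item A variable bar centered in column $x$ gives two white islands. The left one occupies columns $x-L+1$ to $x-1$ of row $1$. Its outer bridge is $\{(x-L,1),(x-L,0)\}$ and its inner bridge is $\{(x,1),(x,0)\}$. The right one occupies columns $x+2$ to $x+L-1$ of row $2$. Its inner bridge is $\{(x+1,2),(x+1,3)\}$ and its outer bridge is $\{(x+L,2),(x+L,3)\}$.
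\end{itemize}

\begin{figure}[ht!]
\begin{verbatim}
      row  5     .......#.          .............#.
           4     .......o.          .............o.
           3     #######x#          ########x####x#
           2     #.......#          ########x....x#
           1     #.......#          #x.....x#######
           0     #x#######          #x#####x#######
          -1     .o.......          .o.....o.......
          -2     .#.......          .#.....#.......
\end{verbatim}
\caption{A horizontal part of a wire ({\sl left}) and a variable ({\sl right}), drawn with $L=6$. Black pixels are \texttt{\#} and white pixels are dots. Bridge pixels are \texttt{x} if their neutral color is black and \texttt{o} if it is white.}
\label{fig:gadgets}
\end{figure}

An island $I$ has $k_I\le3$ bridges, all with the same number $t_I\in\{1,2\}$ of pixels. The sets formed by the islands together with their rings are disjoint. No pixel is within $\ell_\infty$ distance two of more than three islands.

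To \emph{flip} a bridge pixel is to give it the color of its island. Two bridges \emph{conflict} if they meet end to end at the edge of a stripe, or if they are the two inner bridges of a variable. Flipping two conflicting bridges creates a $2\times2$ checkerboard inside the union of the two rings. Such patterns obstruct connectivity, a fact also used by \citet{demaine2021}.

\begin{lemma}\label{lem:logic}
If $\Psi$ is satisfiable, one bridge can be chosen for every island without conflicts. If such a choice exists for all but $r$ islands, some assignment violates at most $3r$ clauses of $\Psi$.
\end{lemma}

\begin{proof}
Take a satisfying assignment. If the once-occurring literal of a variable is true, choose the left inner and the right outer bridge. Otherwise choose the other two. On the wire of a true literal, every island chooses its bridge toward the variable. On the other wires, every island chooses its bridge toward the clause. Each clause chooses the bridge facing one true literal. No conflict arises.

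Conversely, declare the once-occurring literal true exactly when the left island chooses its inner bridge. Consider a clause for which choices were made at its own island, along its wires and at its variables. Its choice forces every island on one wire, in succession, to choose the bridge toward the variable. If this is the left wire of the variable, the left island must choose its inner bridge. If it is the middle wire, the left island cannot do so. If it is the right wire, the right island must choose its inner bridge, and again the left island cannot. In each case the literal is true. An omitted island affects at most three clauses.
\end{proof}

We now assign values $z_i$ to the pixels. Let $Z$ be a large integer constant, and identify black and white with the \emph{levels} $Z-100$ and $Z+100$. Write $c_i^o$ for the neutral level of pixel $i$.
\begin{itemize}
\item A bridge pixel has value $Z-1$ if its neutral color is black, and $Z+1$ otherwise.
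\item The second pixel of each island $I$, in lexicographic order, is moved from its level by $101t_I$, away from $Z$. One corner of its ring that is not in a bridge is moved from its level by $99(k_I-1)t_I$, also away from $Z$.
\item Every other pixel is \emph{plain}, with $z_i=c_i^o$.
\end{itemize}
The offsets give the following \emph{balance property}. Suppose exactly one bridge of $I$ is flipped. Then the differences between values and levels sum to zero over the island together with that bridge. They also sum to zero over the rest of the ring. This will keep a segmentation from profiting by adjusting its intensities.

The counts are $y_i=sz_i$, for a positive integer $s$ chosen below. Put
\[
u=\frac{s}{2Z},\qquad f(z,\mu)=2Z\,D(z,\mu),\qquad\text{so that}\qquad D(sz,s\mu)=uf(z,\mu).
\]
All values lie in $[Z-500,Z+500]$. On this range $f(z,\mu)-(z-\mu)^2\to0$ uniformly as $Z\to\infty$. Flipping a bridge pixel of $I$ therefore increases $f(z_i,\text{level})$ by an amount $\theta_I$ that tends to $101^2-99^2=400$. We take $Z$ large enough that $350\le\theta_I\le450$.

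Flipping a bridge changes the number of links between unlike colors by $0$ if $t_I=1$, and by $2$ if $t_I=2$. These changes add up when there are no conflicts. Let $P_0\le Cn^2$ be the number of such links in the neutral picture, plus two for each island with $t_I=2$. Define
\[
B=\sum_if(z_i,c_i^o)+\sum_It_I\theta_I,\qquad V=uB+\beta P_0 .
\]

\begin{lemma}\label{lem:yes}
If $\Phi$ is satisfiable and $\rho\ge\log\nx$, some model has $\MDL(\cA)\le V+3\rho$ and $S(\cA)\le3\rho+Cn^2$.
\end{lemma}

\begin{proof}
Flip the bridges chosen in Lemma~\ref{lem:logic}. Each ring loses one arc and stays connected. At a variable, the two rings stay joined because only one inner bridge is flipped. Thus every black stripe, and every white strip between stripes, stays connected. Each island is attached through its bridge to a neighboring stripe or strip of its own color, since the facing bridge, if there is one, is not flipped. So both colors are connected.

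Use these two regions, with intensities $s(Z\pm100)$. The data term is $uB$ and the penalty is at most $\beta P_0+2\rho+\log\nx$. By inspection, the $3\times3$ block around each pixel contains a plain pixel of the color that it now has. Hence every $\xi_i$ is zero.
\end{proof}

\subsection{A Lower Bound for Every Segmentation}

Consider any segmentation, with $m$ regions and $P$ cut links. To bound its cost from below, we may give each region $R$ its mean count $s\mu_R$ as intensity. Color $R$ black if $\mu_R\le Z$ and white otherwise. Let $c_R$ be the level of that color, and let $\delta_R=\mu_R-c_R$.

A bridge pixel whose color is not neutral is called flipped. Any other pixel whose color is not neutral is \emph{wrong}. Let $n_{\rm w}$ be the number of wrong pixels.

A \emph{junction} is a $2\times2$ block in which at least three of the four links are cut. There are at most $2m$ junctions. Indeed, the region boundaries and the frame of the image form a plane graph with all degrees at least two and with $m$ bounded faces. Euler's formula gives $m\ge\sum_v(\deg v-2)/2$.

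Call an island \emph{good} if all of the following hold:
\begin{enumerate}
\item no wrong pixel lies within $\ell_\infty$ distance two of it;
\item the flipped pixels of its ring form exactly one of its bridges;
\item no junction meets the island or its ring.
\end{enumerate}
Let $n_{\rm b}$ be the number of islands that are not good. A checkerboard is a junction, so the flipped bridges of good islands do not conflict.

\begin{lemma}\label{lem:data}
The constants $Z$ and $L$ can be chosen so that, for a constant $C_1$, every segmentation satisfies
\[
\sum_R\sum_{i\in R}f(z_i,\mu_R)\ge B+400n_{\rm w}+300n_{\rm b}-C_1m .
\]
\end{lemma}

\begin{proof}
Within this proof, the constants $C$ do not depend on $L$. For a pixel of $R$ that is not wrong, we use the identity
\[
f(z_i,\mu_R)=f(z_i,c_R)+f(c_R,\mu_R)+2Z(z_i-c_R)\log(c_R/\mu_R).
\]
For large $Z$ we have $f(c_R,\mu_R)\ge\delta_R^2/2$ and $|2Z\log(c_R/\mu_R)|\le3|\delta_R|$. For a wrong pixel, the offsets point away from $Z$, so $|z_i-\mu_R|\ge|z_i-c_i^o|+\max\{100,|\delta_R|\}$. For large $Z$ this gives
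\[
f(z_i,\mu_R)\ge f(z_i,c_i^o)+4900+\delta_R^2/2 .
\]

Let $T_R$ be the sum of $z_i-c_R$ over the pixels of $R$ that are not wrong. Let $\phi_I$ be the number of flipped pixels in the ring of $I$. We sum the bounds above and use $|R|\delta_R^2/2-3|\delta_RT_R|\ge-9T_R^2/(2|R|)$ to get
\begin{equation}\label{eq:three}
\sum_R\sum_{i\in R}f(z_i,\mu_R)\ge B+4900n_{\rm w}+\sum_I\theta_I(\phi_I-t_I)-\frac92\sum_R\frac{T_R^2}{|R|}.
\end{equation}

{\em The sum over islands.} Let each wrong pixel give $1500$ to each of the at most three islands within distance two of it. Add these amounts to the terms $\theta_I(\phi_I-t_I)$, each of which is at least $-900$. An island that fails condition~1 then has at least $600$.

Suppose $I$ satisfies condition~1. If one of its bridges is entirely flipped, its term is nonnegative, and it is at least $350$ when condition~2 fails. If no bridge is entirely flipped, the component of its color containing $I$ is confined to $I$ and its ring. This component contains a whole region, so there are at most $m$ such islands. Finally, at most $Cm$ islands fail condition~3. Altogether,
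\begin{equation}\label{eq:islands}
4500n_{\rm w}+\sum_I\theta_I(\phi_I-t_I)\ge350n_{\rm b}-Cm .
\end{equation}

{\em The sum over regions.} A $2\times2$ block containing both colors has at least two links between unlike colors, and these are cut. If the block is not a junction, its other links are not cut. Apply this to the blocks in a good island and its ring. Any two consecutive unflipped pixels of the ring share a block with an island pixel, so the unflipped part of the ring lies in one region. The island is at most two pixels thick. It is therefore connected, together with its flipped bridge, by links that share a block with an unflipped pixel of the ring. So the island and that bridge also lie in one region.

By the balance property, a good island and its ring contribute zero to every $T_R$. Each other island and its ring contain a bounded number of pixels that are not plain. Hence
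\[
\sum_R|T_R|\le Cn_{\rm b}.
\]
Pixels that are not plain lie within distance seven of the nodes, which are $L$ apart. A connected set $R$ thus contains at most $C(1+|R|/L)$ of them, and $|T_R|\le C(1+|R|/L)$. Also $|T_R|\le C|R|$. It follows that $T_R^2/|R|\le C+C|T_R|/L$, and so
\[
\frac92\sum_R\frac{T_R^2}{|R|}\le Cm+\frac{C}{L}n_{\rm b}.
\]
Choose $L$ with $C/L\le50$, and combine this with (\ref{eq:three}) and (\ref{eq:islands}).
\end{proof}

For $\rho\ge2C_1$, choose the integer $s$ so that $\rho/(2C_1)\le u\le\rho/C_1$. Then $u\ge1$ and $M\le C\rho\nx$.

\begin{lemma}\label{lem:no}
If every assignment violates at least $\eta n$ clauses of $\Phi$, then every model has $\MDL\ge V+c\rho n$.
\end{lemma}

\begin{proof}
Start from the neutral picture and flip only the chosen bridges of the good islands. The result has at least $P_0-2n_{\rm b}$ links between unlike colors. It differs from the actual coloring in at most $n_{\rm w}+4n_{\rm b}$ pixels. Hence $P\ge P_0-4n_{\rm w}-18n_{\rm b}$. The area terms are nonnegative, so Lemma~\ref{lem:data} gives
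\[
\MDL\ge V+(\rho-C_1u)m+(400u-4\beta)n_{\rm w}+(300u-18\beta)n_{\rm b}\ge V+250un_{\rm b}.
\]
Lemmas~\ref{lem:planar} and~\ref{lem:logic} show that $n_{\rm b}\ge cn$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Formulas of bounded size can be solved directly, so let $n$ be large. The image, and $V$ to within an error of one, can be computed in time polynomial in $M$.

For (a), take $\nx$ of order $n^2$. By Lemmas~\ref{lem:yes} and~\ref{lem:no}, the minimum is at most $V+3\rho$ in one case of the gap problem and at least $V+c\rho n$ in the other. This is a polynomial-time reduction.

Now fix $\ve>0$. If $\Phi$ is satisfiable, every $\ve$-optimal model has
\[
\MDL\le V+3(1+\ve)\rho+C\ve n^2 .
\]
For a suitable constant $C_2$ and large $n$, this is below $V+c\rho n/2$ whenever
\begin{equation}\label{eq:need}
\rho\ge C_2\ve n .
\end{equation}
An $\ve$-optimal model then decides the gap problem. Take the smallest square image that holds the picture and satisfies (\ref{eq:need}).

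In (b), this gives $\log M\le2C_2\ve n$ for large $n$. An algorithm running in time $O(M^{c'/\ve})$ would solve the gap problem in time $O(e^{2C_2c'n}+e^{C\ve n})$. For small enough $c'$ and $\ve$, this contradicts Gap-ETH.

In (c), we have $M\le C\nx^2$. If $\rho/\log\nx\to\infty$, then $\log\nx=o(n)$, and a polynomial-time algorithm contradicts Gap-ETH. If $\rho\ge(\log\nx)^{1+\delta}$, then $\log\nx=O(n^{1/(1+\delta)})$. This remains sublinear after the polylogarithmic increase in size in the reduction of \citet{dinur2007}, so such an algorithm contradicts ETH. If $\rho\ge\nx^\delta$, then $\nx$ is polynomial in $n$, and the algorithm would solve an NP-hard problem in polynomial time.
\end{proof}

\end{document}
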